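\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the large deviation bounds for the\\
eigenvectors of spiked sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

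\begin{document}
\maketitle

\begin{abstract}
We consider $M\times M$ sample covariance matrices $Q=TXX^*T^*$. Here $X$ is an
$(M+r)\times N$ matrix with independent centred entries of equal variance and
bounded normalized moments, $r$ is fixed, $\log M\asymp\log N$, and $TT^*$ is a
positive definite bounded-rank perturbation of the identity. We give a short
proof of the theorem of Bloemendal, Knowles, Yau, and Yin on the generalized
components of the spectral projections onto outliers to the right of the bulk.
The spikes may be degenerate, arbitrarily large, or as close as
$(M\wedge N)^{-1/3}$ to the BBP transition. The argument also yields their bounds
on the outlier eigenvalues and on the non-outlier eigenvectors (at the left edge,
for $M/N$ separated from one). The only probabilistic inputs are the isotropic
local law and eigenvalue rigidity for the unspiked matrix $XX^*$.
\end{abstract}

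\section{Introduction}

This paper concerns the principal components of sample covariance matrices
\begin{equation}\label{Q}
Q\;=\;TXX^*T^*\,,
\end{equation}
whose population covariance matrix $\Sigma=TT^*$ has a bounded number of
eigenvalues different from one. Bloemendal, Knowles, Yau, and Yin \cite{BKYY}
estimated how the leading eigenvectors of $Q$ are aligned with those of $\Sigma$,
with error bounds that stay valid when outliers approach each other or the bulk
spectrum. Our purpose is to prove these bounds by a much shorter route.

\subsection{Definition of model}\label{sec:model}
We work throughout in the setting of \cite{BKYY}. Let $N^{1/C}\le M\le N^C$, and set
\[
\phi:=M/N\,,\qquad q:=\phi^{1/2}\,,\qquad K:=M\wedge N\,.
\]
Fix an integer $r\ge0$. The entries of the $(M+r)\times N$ matrix $X$ are real and
independent, and
\[
\mathbb EX_{i\mu}=0\,,\qquad \mathbb EX_{i\mu}^2=(MN)^{-1/2}\,,\qquad
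\mathbb E\bigl|(MN)^{1/4}X_{i\mu}\bigr|^p\le C_p\quad(p\in\mathbb N)\,.
\]
The $M\times(M+r)$ matrix $T$ is real and deterministic. In an orthonormal
eigenbasis we write
\[
\Sigma=TT^*=\sum_{i=1}^M\sigma_i\vv_i\vv_i^*\,,\qquad \sigma_i=1+qd_i\,,\qquad
d_1\ge\dots\ge d_M\,.
\]
We assume that all $\sigma_i$ are positive and that the number of nonzero $d_i$,
the \emph{spikes}, is bounded. The eigenvalues of $Q$ are
$\mu_1\ge\dots\ge\mu_M$, with orthonormal eigenvectors $\bxi_1,\dots,\bxi_M$. For
$\w\in\mathbb R^M$ we put $w_i:=\scalar{\vv_i}{\w}$.

\subsection{Sketch of behaviour of the principal components}
Define
\begin{equation}\label{theta}
\theta(\zeta):=q+\frac1q+\zeta+\frac1\zeta=\frac{(1+q\zeta)(\zeta+q)}{q\zeta}\,,
\qquad
u(d):=\frac{(1+qd)\,\theta'(d)}{q\,\theta(d)}=\frac{d^2-1}{d(d+q)}\,.
\end{equation}
The bulk of the nonzero spectrum of $Q$ fills $[\gamma_-,\gamma_+]$, where
$\gamma_\pm:=\theta(\pm1)$. A spike with $|d_i|>1$ produces an outlier near
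$\theta(d_i)$. If $d_i>1$ is well separated from $1$ and from the other spikes,
then $\scalar{\vv_i}{\bxi_i}^2$ is close to $u(d_i)$. The eigenvectors of nearby
spikes mix, and then only their joint spectral projection is concentrated.

\subsection{Summary of previous related results}
The spiked model is due to Johnstone \cite{J}, and the transition at $|d_i|=1$ to
Baik, Ben Arous, and P\'ech\'e \cite{BBP}. For fixed spikes, the limits of the
outliers and of their eigenvector overlaps were found in \cite{BS,P,BGN}. The
bounds considered here are those of \cite{BKYY}. They were carried over to other
models in \cite{D,DY,S}, and fluctuations were identified in \cite{BDWW} under a
non-overlapping condition. Noiry \cite{N} gave a simple derivation of the limiting
overlap for a fixed spike, without rates, from the spectral measure of $Q$ in the
direction of the spike.

The proof in \cite{BKYY} first locates the outliers by the continuity argument of
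\cite{KY1}. The projection onto a set $A$ of outliers is then written as an
integral over a contour adapted to $A$, and the integrand is expanded into three
terms. This requires the outliers in $A$ to be separated from the others and from
the bulk. Two further arguments, each with its own list of cases, remove these
restrictions \cite[Sections 5.2 and 6.2]{BKYY}. General $T$ needs a separate
reduction, and for large spikes the details are omitted.

\subsection{Overview of the proof}
Our main result is Theorem \ref{thm:main}, which contains Theorems 2.11 and 2.16
of \cite{BKYY}. We also obtain Theorems 2.3 and 2.17 of that paper. We do not
reprove its results on eigenvalue sticking, on limiting distributions, or on
empirically centred data.

The point of the proof is that no contour has to separate one outlier from
another. We compare the Stieltjes transform of a spectral measure of $Q$ with an
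explicit function of $\zeta$, where $z=\theta(\zeta)$ (Proposition
\ref{prop:law}), and use this comparison twice.
\begin{enumerate}
\item Its imaginary part at one point just above $d_a$ bounds the components of
$\bxi_a$, wherever the other spikes are.
\item Its integral over one wedge, which does not depend on $A$, gives the
projection onto \emph{all} the right outliers.
\end{enumerate}
The projection onto $A$ is obtained by subtracting the unwanted eigenvectors,
which are controlled by the first step. The eigenvalues are located by Sylvester's
law of inertia.

Several ingredients are borrowed. The reduction to a matrix of bounded size is
standard \cite{BGN,KY1}. The variable $\zeta$ and a form of the identity
\eqref{identity} are from \cite{BKYY}. Bounding eigenvectors by the imaginary part
of a resolvent is a standard consequence of local laws, going back to \cite{ESY},
and it is applied to non-outliers and nearly critical outliers in
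\cite[Section 6.1]{BKYY}. The use of spectral measures is close to \cite{N}, and
Proposition \ref{prop:law} is an elementary finite-rank relative of the
anisotropic local law of \cite{KY2}. The inertia argument is the Birman--Schwinger
principle; see \cite{H} for a related count of outliers. Passing to the
complementary projection is familiar from the perturbation theory of \cite{DK}.

\subsection*{Conventions}
Everything not declared fixed may depend on $N$, which is taken large enough. The
positive constants $c$ and $C$ depend only on fixed quantities, and $x\asymp y$
means $cy\le x\le Cy$. We often use that
\begin{equation}\label{KM}
K^{-1/2}\;\le\;(1+q)M^{-1/2}\;\le\;2K^{-1/2}\,.
\end{equation}

\section{Results}

The assumptions of Section \ref{sec:model} are in force in all statements.

\begin{definition}[Stochastic domination \cite{EKY}]
An event has \emph{high probability} if, for each fixed $L$, its probability is at
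least $1-N^{-L}$ for large $N$. We write $Y\prec Y'$, or $Y=O_\prec(Y')$, if for
each fixed $\e>0$ the event $|Y|\le N^\e Y'$ has high probability, uniformly in
all parameters that are not fixed.
\end{definition}

\subsection{Eigenvalue locations}
The outliers are indexed by
\[
\cO_\pm:=\{i\le M:\pm d_i\ge1+K^{-1/3}\}\,,\qquad \cO:=\cO_+\cup\cO_-\,,\qquad
s_\pm:=|\cO_\pm|\,.
\]
For $i\in\cO$ we abbreviate $\beta_i:=1-d_i^{-2}$, so that
$\beta_i\asymp(|d_i|-1)/|d_i|$ and $\beta_i\ge cK^{-1/3}$. Note that $\cO_-$ is
empty if $\phi\ge1$.

\begin{theorem}[Outlier locations]\label{thm:loc}
Fix $\tau>0$. Let $a\in\cO$, and suppose that $d_a>0$ or $|\phi-1|\ge\tau$. Then
\begin{equation}\label{loc}
|\mu_a-\theta(d_a)|\;\prec\;\sigma_a\sqrt{\beta_a/M}\,.
\end{equation}
In addition $|\mu_{s_++1}-\gamma_+|\prec K^{-2/3}$, and if $|\phi-1|\ge\tau$ then
$|\mu_{K-s_-}-\gamma_-|\prec K^{-2/3}$.
\end{theorem}

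By \eqref{theta} and \eqref{KM}, the right-hand side of \eqref{loc} is comparable
to the piecewise defined bound of \cite[Theorem 2.3]{BKYY}.

\subsection{Outlier eigenvectors}
For $A\subset\cO_+$ define
\[
P_A:=\sum_{a\in A}\bxi_a\bxi_a^*\,,\qquad Z_A:=\sum_{i\in A}u(d_i)\vv_i\vv_i^*\,,
\qquad
\nu_i:=\begin{cases}\min_{j\notin A}|d_i-d_j|&\text{if }i\in A\\
\min_{j\in A}|d_i-d_j|&\text{if }i\notin A\,.\end{cases}
\]
The errors are expressed through
\[
e_i:=\frac{\sigma_i}{(d_i+q)\sqrt{M\beta_i}}\,,\qquad
g(d):=\frac{d(1+qd)}{d+q}\,,\qquad
\Lambda:=\sum_{i=1}^M\frac{\sigma_iw_i^2}{M\nu_i^2}\,,\qquad
\Lambda':=\sum_{i\notin A}\frac{\sigma_iw_i^2}{M\nu_i^2}\,.
\]
Terms with $w_i=0$ are omitted, and a bound containing an infinite term is void.
On $[1,\infty)$ the function $g(d)$ increases and $g(d)/d^2$ decreases, and $g(1)=1$.

\begin{theorem}[Outlier eigenvectors]\label{thm:main}
Let $A\subset\cO_+$ be nonempty and $g_A:=\max_{i\in A}g(d_i)$. For every
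deterministic $\w\in\mathbb R^M$,
\begin{equation}\label{main}
\scalar{\w}{P_A\w}=\scalar{\w}{Z_A\w}+O_\prec\biggl[\sum_{i\in A}e_iw_i^2
+g_A\Lambda+\bigl(g_A\scalar{\w}{Z_A\w}\Lambda'\bigr)^{1/2}\biggr]\,.
\end{equation}
\end{theorem}

The following two special cases are Theorems 2.11 and 2.16 of \cite{BKYY}.

\begin{corollary}
Fix $\tau>0$, and let $A$ and $\w$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(i)] If $1+K^{-1/3}\le d_i\le\tau^{-1}$ for all $i\in A$, then
\[
\scalar{\w}{(P_A-Z_A)\w}\prec\sum_{i\in A}\frac{w_i^2}{M^{1/2}(d_i-1)^{1/2}}
+\Lambda+\bigl(\scalar{\w}{Z_A\w}\Lambda'\bigr)^{1/2}\,.
\]
\item[(ii)] If there is $d_A>0$ such that $d_i\ge1+\tau$ and
$\tau d_A\le d_i\le\tau^{-1}d_A$ for all $i\in A$, then
\[
\scalar{\w}{(P_A-Z_A)\w}\prec\frac{\sum_{i\in A}\sigma_iw_i^2}{M^{1/2}(q+d_A)}
+\Bigl(1+\frac{qd_A^2}{q+d_A}\Bigr)\Lambda
+\frac{d_A}{q+d_A}\Bigl(\Lambda'\sum_{i\in A}\sigma_iw_i^2\Bigr)^{1/2}\,.
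\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $i\in A$. In (i) we have $g_A\asymp1$, $\sigma_i\asymp d_i+q$, and
$\beta_i\asymp d_i-1$. In (ii) we have $\beta_i\asymp1$,
$g_A\asymp g(d_i)\le1+qd_i^2/(q+d_i)$, and
$g(d_i)u(d_i)\le\sigma_id_i^2/(q+d_i)^2$. Insert these in \eqref{main}.
\end{proof}

\subsection{Non-outlier eigenvectors}
For $1\le a\le K$ let $\kappa_a:=K^{-2/3}\bigl(a\wedge(K+1-a)\bigr)^{2/3}$.

\begin{theorem}[Delocalization of non-outliers]\label{thm:bulk}
Fix $\tau>0$. Let $\w\in\mathbb R^M$ be deterministic and $a\notin\cO$. The bound
\[
\scalar{\w}{\bxi_a}^2\;\prec\;\sum_{i=1}^M
\frac{\sigma_iw_i^2}{M\bigl((d_i\mp1)^2+\kappa_a\bigr)}
\]
holds with the upper sign if $a\le(1-\tau)K$, and with the lower sign if
$\tau K\le a\le K$ and $|\phi-1|\ge\tau$.
\end{theorem}

This is \cite[Theorem 2.17]{BKYY}, without the additional term $|\w|^2/M$ that
appears there.

\section{Preliminaries}

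Fix $\tau\in(0,1/2)$ and $\e\in(0,1/100)$, and set
\[
\delta:=K^{-1/3+2\e}\,.
\]
We shall prove each estimate, up to a factor $K^{C\e}$ with an absolute constant
$C$, on an event of high probability. This is enough, since $\e$ is arbitrary.

\subsection{The isotropic local Marchenko--Pastur law}
The function $\theta$ maps $\{|\zeta|>1\}$ conformally onto
$\mathbb C\setminus[\gamma_-,\gamma_+]$. We always write
\begin{equation}\label{eta}
z=\theta(\zeta)=E+\ii\eta\,,\qquad\text{so that}\qquad
\eta=(1-|\zeta|^{-2})\im\zeta\,.
\end{equation}
Let $G(z):=(XX^*-z)^{-1}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the
eigenvalues of $XX^*$. The Stieltjes transform $m$ of the corresponding
Marchenko--Pastur law is the solution of $1/m+z+qzm+q-q^{-1}=0$ that vanishes at
infinity. Hence
\begin{equation}\label{m}
m(z)=-\frac1{\zeta+q}\,,\qquad
\Phi(z):=\sqrt{\frac{\im m(z)}{M\eta}}=\frac1{|\zeta+q|\sqrt{M(1-|\zeta|^{-2})}}\,,
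\end{equation}
where the last expression defines $\Phi$ also for $\eta=0$. The classical
locations $\gamma_a$, $1\le a\le K$, are given by
\begin{equation}\label{quantile}
\int_{\gamma_a}^{\gamma_+}\frac{\sqrt{MN}}{2\pi x}
\sqrt{(x-\gamma_-)(\gamma_+-x)}\,\dd x=a\,.
\end{equation}
The next theorem is the only result from random matrix theory that we use. It does
not involve $T$.

\begin{theorem}[{\cite[Theorems 2.4, 2.5, 2.10 and Remarks 2.6, 2.7, 2.11]{BEKYY}}]
\label{thm:input}
Let $r=0$ and fix $\omega\in(0,1)$. Put $\kappa:=|E-\gamma_+|\wedge|E-\gamma_-|$,
and consider $z$ with $|z|\ge\omega$, $\kappa\le\omega^{-1}$, and
$0\le\eta\le\omega^{-1}$. Let $\vv,\vv'$ be deterministic unit vectors.
\begin{enumerate}
\item[(i)] Simultaneously for all such $z$ with $\eta\ge K^{-1+\omega}$, we have
$\scalar{\vv}{(G-m)\vv'}\prec\Phi+(M\eta)^{-1}$.
\item[(ii)] Simultaneously for all such $z$ with $E\notin[\gamma_-,\gamma_+]$ and
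$\kappa\ge K^{-2/3+\omega}$, we have $\scalar{\vv}{(G-m)\vv'}\prec\Phi$.
\item[(iii)] We have $|\lambda_a-\gamma_a|\prec K^{-2/3}$ for $a\le(1-\omega)K$,
and for all $a\le K$ if $|\phi-1|\ge\omega$.
\end{enumerate}
\end{theorem}

For $r>0$ the theorem applies to $b^{-1/2}X$, where $b:=(1+r/M)^{1/2}$, with
$(M,q)$ replaced by $(M+r,bq)$. Since
\begin{equation}\label{b}
b-1=O(K^{-1})\,,\qquad (b^2-1)q=O(K^{-1})\,,
\end{equation}
the resulting spectral edges of $XX^*$ are $\gamma_\pm+O(K^{-1})$.

\subsection{Reduction to an additive perturbation}
Let $\w$ be deterministic. Our bounds involve the $w_i$ with $d_i=0$ only through
the sum of their squares. We may therefore choose the basis of $\ker(\Sigma-1)$ so
that at most one of them is nonzero.

The vectors $\hat\vv_i:=\sigma_i^{-1/2}T^*\vv_i$, $i\le M$, are orthonormal.
Complete them by an orthonormal basis $\hat\vv_{M+1},\dots,\hat\vv_{M+r}$ of
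$\ker T$, and put $d_i:=-1/q$ and $\sigma_i:=w_i:=0$ for $i>M$. The set
$I:=\{i:d_i\ne0\text{ or }w_i\ne0\}$ has bounded cardinality $k$. Define
\[
V:=[\hat\vv_i]_{i\in I}\,,\qquad D:=\diag(d_i)_{i\in I}\,,\qquad U:=q^{1/2}X^*V\,,
\]
and let $B$ be the restriction of $X^*X$ to the range of $X^*$. Since
$T^*T=1+qVDV^*$, the restriction of $X^*T^*TX$ to this range is $B+UDU^*$. Its
nonzero eigenvalues are those of $Q$. Our basic object is the $k\times k$ matrix
\begin{equation}\label{W}
W(z):=U^*(B-z)^{-1}U=q\bigl(1+zV^*G(z)V\bigr)\,.
\end{equation}

We record what is needed from rigidity. The integrand of \eqref{quantile} has
total mass $K$ and is at most $CK(x-\gamma_-)^{-1/2}$. For $x\ge c$ it is
comparable to $K\sqrt{(x-\gamma_-)(\gamma_+-x)}$. Moreover,
$\lambda_{a+k}\le\mu_a\le\lambda_{a-k}$ by Weyl's inequalities. Thus Theorem
\ref{thm:input} (iii) shows that the following hold with high probability.
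\begin{itemize}
\item[(R$_+$)] We have $B\le\gamma_++\delta^2/2$. For $a\le(1-\tau)K$,
\[
\gamma_+-\mu_a\le(C\kappa_a+\delta^2)\wedge(4-c)\,,\qquad\text{and}\qquad
\gamma_+-\mu_a\ge c\kappa_a-\delta^2\quad\text{if }a>k\,.
\]
\item[(R$_-$)] If $|\phi-1|\ge\tau$, then $X$ has full rank and
$B\ge\gamma_--\delta^2/2$. For $\tau K\le a\le K$, the two bounds above hold for
$\mu_a-\gamma_-$, the second one if $a\le K-k$.
\end{itemize}

\subsection{Extension of the spectral domain}
For $|\zeta|>1$ define the control parameters
\[
\psi(\zeta):=\frac{|1+q\zeta|}{\sqrt{M(1-|\zeta|^{-2})}}\,,\qquad
\Psi(\zeta):=K^\e\psi(\zeta)\,.
\]
By \eqref{KM} we have $\psi(\zeta)\le2K^{-1/2}(1-|\zeta|^{-1})^{-3/2}(|\zeta|-1)$.
In particular,
\begin{equation}\label{psi}
\psi(\zeta)\le CK^{-3\e}(|\zeta|-1)\qquad\text{if }|\zeta|\ge1+\delta\,.
\end{equation}
Let $\tau'\in(0,1)$ be a constant, which is chosen in Section \ref{sec:bulk}. Let
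$\mathbf D$ be the set of $\zeta$ such that $|\zeta|>1$,
$\dist(\zeta,[-1,1])\ge2\Psi(\zeta)$, and
\begin{equation}\label{angle}
|\phi-1|\ge\tau\qquad\text{or}\qquad|\arg\zeta|\le\pi-\tau'\,.
\end{equation}
By \eqref{psi}, every $\zeta$ with $|\zeta|\ge1+\delta$ that satisfies
\eqref{angle} lies in $\mathbf D$.

\begin{lemma}\label{lem:W}
With high probability, for all $\zeta\in\mathbf D$ the matrix $W(z)$ is invertible and
\begin{equation}\label{Winv}
W(z)^{-1}=-\zeta+\cE(\zeta)\,,\qquad\|\cE(\zeta)\|\le\Psi(\zeta)\,.
\end{equation}
\end{lemma}

\begin{proof}
Set $F(\zeta):=(\zeta+q)V^*G(z)V+1=(\zeta+q)V^*(G-m)V$. We show that, with high
probability,
\begin{equation}\label{F}
\|F(\zeta)\|\le\frac{CK^{\e/2}}{\sqrt{M(|\zeta|^2-1)}}
\end{equation}
on $\mathbf D$. By \eqref{theta} and \eqref{W} we have $1+\zeta W=(1+q\zeta)F$, so
\eqref{F} gives $\|1+\zeta W\|\le\Psi/(2|\zeta|)\le1/4$. Then
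$\|W^{-1}\|\le2|\zeta|$, and \eqref{Winv} follows from $\cE=W^{-1}(1+\zeta W)$.

Let $R:=1+\tau/4$ if $|\phi-1|\ge\tau$, and $R:=2$ otherwise. Write
$\rho:=\dist(\zeta,[-1,1])$. On $\mathbf D\cap\{|\zeta|\le R\}$, and on the whole
circle $|\zeta|=R$, we have
\begin{equation}\label{bounded}
|\zeta|\le C\,,\qquad|\zeta+q|\asymp|1+q\zeta|\asymp1+q\,,\qquad
K\rho^2(|\zeta|-1)\ge cK^{2\e}\,,
\end{equation}
and in particular $|z|\ge c$. We first prove \eqref{F} under \eqref{bounded}. By
conjugation we may take $\im\zeta\ge0$.

\emph{Bounded $\zeta$, $r=0$.} If $\im\zeta\ge\rho/2$, then
$M\eta\im m\asymp K(\im\zeta)^2(|\zeta|-1)\ge cK^{2\e}$. Hence
$(M\eta)^{-1}\le\Phi$ and $\eta\ge cK^{-1+2\e}$, and Theorem \ref{thm:input} (i)
applies. If $\im\zeta<\rho/2$, then for one choice of sign $\pm\re\zeta>1$ and
$\rho=|\zeta\mp1|\asymp|\zeta|-1$, so that $\rho^3\ge cK^{-1+2\e}$. The argument
of $\pm(z-\gamma_\pm)=\pm(\zeta\mp1)^2/\zeta$ is at most $\pi/3$ in absolute
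value. Hence $\pm(E-\gamma_\pm)\ge c\rho^2\ge K^{-2/3+\e}$, and Theorem
\ref{thm:input} (ii) applies. In both cases $\|F\|\prec|\zeta+q|\Phi$, which gives
\eqref{F}.

\emph{Bounded $\zeta$, $r>0$.} We apply the previous step to $b^{-1/2}X$ at the
point $z/b$. By \eqref{b}, the parameter $\tilde\zeta$ of this point satisfies
\[
\tilde\zeta+\tilde\zeta^{-1}=b^{-1}\bigl(\zeta+\zeta^{-1}-(b^2-1)q\bigr)
=\zeta+\zeta^{-1}+O(K^{-1})\,.
\]
The inverse of $\zeta\mapsto\zeta+\zeta^{-1}$ is $1/2$-H\"older on bounded subsets
of the closed upper half-plane, so $|\tilde\zeta-\zeta|\le CK^{-1/2}\le CK^{-\e}\rho$.
It follows that $|\tilde\zeta|-1\asymp|\zeta|-1$: use \eqref{eta} if
$\im\zeta\ge\rho/2$, and $\rho\asymp|\zeta|-1$ otherwise. Thus $\tilde\zeta$
satisfies \eqref{bounded}, and $V^*GV=-(b\tilde\zeta+b^2q)^{-1}+O_\prec(\Phi)$.
The first term differs from $m$ by at most $CK^{-1/2}(1+q)^{-2}\le C\Phi$, and
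\eqref{F} follows again.

\emph{Large $\zeta$.} By (R$_\pm$), the only eigenvalue of $XX^*$ that can lie in
$\theta(\{|\zeta|\ge R\})$ is zero, and this requires $\phi\ge1+\tau$. (If
$|\phi-1|<\tau$, note that $\theta(-2)<0$.) The resulting pole of $G$ at
$\zeta=-q$ is cancelled by the factor $\zeta+q$. Hence $\zeta F(\zeta)$ is
holomorphic on $|\zeta|\ge R$. It is bounded at infinity, because
$G=-z^{-1}+O(|z|^{-2})$. By the maximum principle, the bound
$\|\zeta F\|\le CK^{\e/2}M^{-1/2}$ extends from $|\zeta|=R$ to $|\zeta|\ge R$.
This completes the proof of \eqref{F}.
\end{proof}

From now on we work on the event where (R$_\pm$) and \eqref{Winv} hold. All
remaining arguments are deterministic.

\subsection{Estimates for the resolvent}
Define
\[
s(z):=q\scalar{\w}{Q(Q-z)^{-1}\w}=\sum_a\frac{q\mu_a\scalar{\w}{\bxi_a}^2}{\mu_a-z}\,,
\qquad
S(\zeta):=\sum_i\frac{\sigma_iw_i^2}{|d_i-\zeta|^2}\,.
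\]

\begin{proposition}\label{prop:law}
Let $\zeta\in\mathbf D\setminus\mathbb R$ satisfy $|d_i-\zeta|\ge2\Psi(\zeta)$ for
all $i\in I$. Then
\begin{equation}\label{law}
\biggl|s(\theta(\zeta))-\sum_i\frac{\sigma_iw_i^2}{d_i-\zeta}\biggr|
\le2\Psi(\zeta)S(\zeta)\,.
\end{equation}
In particular, if $|\zeta|>1$, $\im\zeta\ge2\Psi(\zeta)$, and \eqref{angle} holds,
then for every $a$
\begin{equation}\label{single}
q\mu_a\scalar{\w}{\bxi_a}^2\le\frac{2|\mu_a-\theta(\zeta)|^2}{1-|\zeta|^{-2}}\,S(\zeta)\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathbf y:=(\sqrt{\sigma_i}\,w_i)_{i\in I}$, so that $T^*\w=V\mathbf y$. By the
resolvent identity, the matrix $\widetilde W:=U^*(B+UDU^*-z)^{-1}U$ satisfies
$\widetilde W=W-WD\widetilde W$. Since $Q(Q-z)^{-1}=TX(X^*T^*TX-z)^{-1}X^*T^*$, we get
\begin{equation}\label{identity}
s(z)=\scalar{\mathbf y}{\widetilde W\mathbf y}
=\scalar{\mathbf y}{(D+W^{-1})^{-1}\mathbf y}
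=\scalar{\mathbf y}{(D-\zeta+\cE)^{-1}\mathbf y}\,.
\end{equation}
With $J:=(D-\zeta)^{-1}$ we have $\|J\cE\|\le1/2$, $|J\mathbf y|^2=S(\zeta)$, and
$(D-\zeta+\cE)^{-1}=J-J\cE(1+J\cE)^{-1}J$. This proves \eqref{law}.

The assumptions for \eqref{single} imply those for \eqref{law}. Taking imaginary
parts, we find
\[
\frac{\eta\,q\mu_a\scalar{\w}{\bxi_a}^2}{|\mu_a-z|^2}\le\im s(z)
\le(\im\zeta+2\Psi)S(\zeta)\le2(\im\zeta)S(\zeta)\,.
\]
Now use \eqref{eta}.
\end{proof}

\section{Eigenvalue locations}

\begin{lemma}[Counting]\label{lem:count}
Let $\zeta\ge1+\delta$, or let $\zeta\le-1-\delta$ and $|\phi-1|\ge\tau$. For $a\le K$,
\[
d_a>\zeta+\Psi(\zeta)\;\Longrightarrow\;\mu_a>\theta(\zeta)\,,\qquad\quad
d_a<\zeta-\Psi(\zeta)\;\Longrightarrow\;\mu_a<\theta(\zeta)\,.
\]
\end{lemma}

\begin{proof}
Let $\zeta\ge1+\delta$. Then $z-B>0$ by (R$_+$). Put $Y:=(z-B)^{-1/2}U$, so that
$Y^*Y=-W$. The matrix $B+UDU^*-z$ is congruent to $YDY^*-1$. The matrices $YDY^*$
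and $(-W)^{1/2}D(-W)^{1/2}$ have the same nonzero eigenvalues. Finally,
$(-W)^{1/2}D(-W)^{1/2}-1$ is congruent to $D+W^{-1}$. By Sylvester's law of inertia,
\[
B+UDU^*-z\qquad\text{and}\qquad D-\zeta+\cE
\]
have equally many positive eigenvalues and equally many zero eigenvalues. As
$\|\cE\|\le\Psi$, the latter matrix has at least $a$ positive eigenvalues if
$d_a>\zeta+\Psi$, and at most $a-1$ nonnegative ones if $d_a<\zeta-\Psi$. This is
the claim.

For $\zeta\le-1-\delta$ we have $B-z>0$ by (R$_-$). The same argument, applied to
$-B$, $-D$, and $-z$, matches the numbers of negative and of zero eigenvalues. If
$\phi<1$, the spectrum of $B+UDU^*$ consists of $\mu_1,\dots,\mu_M$ and $r$ zeros,
and we compare it with $d_1,\dots,d_{M+r}$, counting from below. If $\phi>1$, the
spectrum is $\mu_1,\dots,\mu_N$. In this case all $d_i>-1>\zeta+\Psi$, so all of
these eigenvalues exceed $z$.
\end{proof}

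The next lemma describes the points at which we apply Lemma \ref{lem:count} and
\eqref{single}. For $a\in\cO$ set
\[
h_a:=K^{2\e}\psi(d_a)=K^{2\e}\sigma_a(M\beta_a)^{-1/2}\,.
\]

\begin{lemma}\label{lem:near}
Let $a\in\cO$, $|\zeta-d_a|=h_a$, and $|\zeta|-1\ge(|d_a|-1)/2$. Then
\[
2\Psi(\zeta)\le h_a\,,\qquad
|\theta(\zeta)-\theta(d_a)|\le CK^{4\e}\sigma_a\sqrt{\beta_a/M}\,.
\]
\end{lemma}

\begin{proof}
We have $qh_a=K^{2\e}\sigma_a(N\beta_a)^{-1/2}\le\sigma_a$, so
$|1+q\zeta|\le2\sigma_a$. Also $1-|\zeta|^{-2}\ge c\beta_a$. Hence
$\psi(\zeta)\le C\psi(d_a)$, which gives the first bound. For the second, note that
$\psi(d_a)\le2|d_a|(K\beta_a)^{-1/2}\le C|d_a|\beta_a$. Therefore
\[
|\theta(\zeta)-\theta(d_a)|=h_a\Bigl|\beta_a+\frac{\zeta-d_a}{\zeta d_a^2}\Bigr|
\le CK^{2\e}h_a\beta_a\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
We show that, for $a$ as in \eqref{loc},
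\begin{equation}\label{loc2}
|\mu_a-\theta(d_a)|\le CK^{4\e}\sigma_a\sqrt{\beta_a/M}\,.
\end{equation}
If $|d_a|\ge1+2\delta$, then $h_a\le(|d_a|-1)/2$ by \eqref{psi}. Lemmas
\ref{lem:count} and \ref{lem:near} at $\zeta=d_a\pm h_a$ give
$\theta(d_a-h_a)<\mu_a<\theta(d_a+h_a)$, and hence \eqref{loc2}.

For any $a\le K$, Lemma \ref{lem:count} at $\zeta=1+3\delta$ shows that
\begin{equation}\label{edge}
d_a<1+2\delta\qquad\Longrightarrow\qquad\mu_a\le\gamma_++9\delta^2\,.
\end{equation}
If in addition $a\le s_++1$, then (R$_+$) yields
$|\mu_a-\gamma_+|\le C\delta^2=CK^{-2/3+4\e}$. This proves the claim on
$\mu_{s_++1}$. It also proves \eqref{loc2} for the remaining $a\in\cO_+$, since
for these $|\theta(d_a)-\gamma_+|\le4\delta^2$ and
$\sigma_a\sqrt{\beta_a/M}\ge cK^{-2/3}$.

At the left edge we use $\zeta=-1-3\delta$ and (R$_-$) in the same way. Here
$d_a>-1-2\delta$ implies $\mu_a\ge\gamma_--9\delta^2$, and for the remaining
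$a\in\cO_-$ we have $K=M$ and $\sigma_a\ge c$, because $\phi\le1-\tau$.
\end{proof}

\section{Outlier eigenvectors}

\subsection{A single outlier}

\begin{proposition}\label{prop:one}
For $a\in\cO_+$ and deterministic $\w\in\mathbb R^M$,
\[
\scalar{\w}{\bxi_a}^2\prec g(d_a)\sum_i
\frac{\sigma_iw_i^2}{M\bigl((d_i-d_a)^2+\psi(d_a)^2\bigr)}\,.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:near} we may use \eqref{single} at $\zeta=d_a+\ii h_a$. That
lemma, \eqref{loc2}, and $1-|\zeta|^{-2}\ge\beta_a$ give
\[
q\mu_a\scalar{\w}{\bxi_a}^2\le CK^{8\e}\,\frac{\sigma_a^2}{M}\,S(d_a+\ii h_a)\,.
\]
By \eqref{loc2} again, $q|\mu_a-\theta(d_a)|\le CK^{4\e}N^{-1/2}\sigma_a$, whereas
$q\theta(d_a)\ge\sigma_a$. Hence $q\mu_a\ge q\theta(d_a)/2=\sigma_a^2/(2g(d_a))$,
and the claim follows.
\end{proof}

\subsection{All outliers together}

\begin{proposition}\label{prop:all}
For deterministic $\w$ in the span of $\{\vv_i:i\in\cO_+\}$,
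\[
\scalar{\w}{P_{\cO_+}\w}=\scalar{\w}{Z_{\cO_+}\w}
+O_\prec\Bigl(\sum_{i\in\cO_+}e_iw_i^2\Bigr)\,.
\]
\end{proposition}

\begin{proof}
Among the points $1+2j\delta$, $1\le j\le k+1$, there is one, $x$, with
$|d_i-x|\ge\delta$ for all $i$. Let $A_0:=\{i:d_i>x\}\subset\cO_+$. By
\eqref{psi} and Lemma \ref{lem:count}, we have $\mu_a>\theta(x)$ for $a\in A_0$
and $\mu_a<\theta(x)$ for $a\notin A_0$.

Consider the wedge $\Gamma:=\{x+(1\pm\ii)y:y\ge0\}$ and the function
\[
f(\zeta):=\frac{\theta'(\zeta)}{q\theta(\zeta)}
\biggl(\sum_i\frac{\sigma_iw_i^2}{d_i-\zeta}-s(\theta(\zeta))\biggr)\,,
\]
which is $O(|\zeta|^{-2})$ at infinity. To the right of $\Gamma$, each $a\in A_0$
contributes the residue $\scalar{\w}{\bxi_a}^2$ at $\theta^{-1}(\mu_a)$ and the
residue $-u(d_a)w_a^2$ at $d_a$. There are no other poles there. Hence
\begin{equation}\label{residue}
|\scalar{\w}{(P_{A_0}-Z_{A_0})\w}|\le\frac1{2\pi}\int_\Gamma|f(\zeta)|\,|\dd\zeta|\,.
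\end{equation}

For $\zeta=x+(1\pm\ii)y$ put $t:=\re\zeta-1\ge2\delta$. Then
$|\zeta|-1\asymp|\zeta-1|\asymp t$. Since $x-1\le C\delta\le C|d_i-x|$, we also have
\[
|d_i-\zeta|\ge c(|d_i-x|+y)\ge c(|d_i-1|+t)\qquad\text{for all }i\,.
\]
By \eqref{psi}, the estimate \eqref{law} therefore applies on
$\Gamma\setminus\{x\}$. Moreover,
\[
\frac{|\theta'(\zeta)|\,\psi(\zeta)}{q|\theta(\zeta)|}
=\frac{|1-\zeta^{-2}|\,|\zeta|}{|\zeta+q|\sqrt{M(1-|\zeta|^{-2})}}
\asymp\frac{\chi(t)}{\sqrt M}\,,\qquad\chi(t):=\frac{\sqrt{t(1+t)}}{1+t+q}\,.
\]
So the right-hand side of \eqref{residue} is at most
\[
CK^\e\sum_{i\in\cO_+}\frac{\sigma_iw_i^2}{\sqrt M}
\int_0^\infty\frac{\chi(t)\,\dd t}{(d_i-1+t)^2}\,.
\]
We split the integral at $p:=d_i-1\ge K^{-1/3}$. Since $\chi$ increases and
$(1+t)/t$ decreases,
\[
\int_0^\infty\frac{\chi(t)\,\dd t}{(p+t)^2}
\le\sqrt{\frac{1+p}{p}}\,\biggl(\frac1{1+p+q}+\int_p^\infty\frac{\dd t}{t(1+t+q)}\biggr)
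\le\frac{C\log N}{(d_i+q)\sqrt{\beta_i}}\,.
\]
Here we used that the integral from $p$ to $\infty$ equals
$(1+q)^{-1}\log(1+(1+q)/p)$, which is at most $p^{-1}\wedge C(1+q)^{-1}\log N$. We
conclude that
\[
|\scalar{\w}{(P_{A_0}-Z_{A_0})\w}|\le K^{2\e}\sum_{i\in\cO_+}e_iw_i^2\,.
\]

It remains to see that each $a\in\cO_+\setminus A_0$ contributes only to the
error. For such $a$ we have $d_a-1\le C\delta$, so that $g(d_a)\le C$ and
$\psi(d_a)\ge c(K\delta)^{-1/2}=cK^{-3\e}\delta$. As $e_a=\psi(d_a)/(d_a+q)$, this
gives $u(d_a)\le C\delta/(d_a+q)\le CK^{3\e}e_a$. It also gives
$d_i-1\le CK^{3\e}(|d_i-d_a|+\psi(d_a))$ for $i\in\cO_+$. By Proposition
\ref{prop:one},
\[
\scalar{\w}{\bxi_a}^2\prec K^{6\e}\sum_{i\in\cO_+}\frac{\sigma_iw_i^2}{M(d_i-1)^2}
\le CK^{6\e}\sum_{i\in\cO_+}e_iw_i^2\,.
\]
The last step uses
$(d_i+q)M^{-1/2}\le2d_iK^{-1/2}\le Cd_i\beta_i^{3/2}\le C(d_i-1)^2\beta_i^{-1/2}$.
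\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Write $\w=\w'+\w''$ with $\w':=\sum_{i\in A}w_i\vv_i$. Proposition \ref{prop:one},
summed over $a\in A$, gives
\begin{equation}\label{off}
\scalar{\w''}{P_A\w''}\prec g_A\Lambda'\,.
\end{equation}
Next, for $i\in A$ and $a\in\cO_+\setminus A$ we have
\begin{equation}\label{gap}
\frac{g(d_a)}{(d_i-d_a)^2}\le\frac{4g(d_i)}{\nu_i^2}\,.
\end{equation}
Indeed, if $d_a\le2d_i$ then $g(d_a)\le4g(d_i)$. If $d_a>2d_i$, the left-hand side
is at most $4g(d_a)/d_a^2\le4g(d_i)/d_i^2$, and $\nu_i\le d_i$ because some $d_j$
vanishes.

Now write $P_A=P_{\cO_+}-P_{\cO_+\setminus A}$. We apply Proposition
\ref{prop:all} to the first term, and Proposition \ref{prop:one} with \eqref{gap}
to the second. Since $\scalar{\w'}{Z_{\cO_+}\w'}=\scalar{\w}{Z_A\w}$, the result is
\begin{equation}\label{on}
\scalar{\w'}{P_A\w'}=\scalar{\w}{Z_A\w}+O_\prec(\Theta)\,,\qquad
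\Theta:=\sum_{i\in A}e_iw_i^2+g_A\Lambda\,.
\end{equation}
Finally, $g_A\Lambda'\le\Theta$, so the Cauchy--Schwarz inequality, \eqref{off},
and \eqref{on} yield
\[
|\scalar{\w'}{P_A\w''}|\prec\bigl(\scalar{\w}{Z_A\w}+\Theta\bigr)^{1/2}(g_A\Lambda')^{1/2}
\le\bigl(g_A\scalar{\w}{Z_A\w}\Lambda'\bigr)^{1/2}+\Theta\,.
\]
Adding the three contributions proves \eqref{main}.\qed

\section{Non-outlier eigenvectors}\label{sec:bulk}

The bound for the non-outliers, which was not needed above, is one more
application of \eqref{single}.

\begin{proof}[Proof of Theorem \ref{thm:bulk}]
Let $s_+<a\le(1-\tau)K$. By (R$_+$), together with \eqref{edge} when $a\le k$,
\[
c\kappa_a-C\delta^2\le\gamma_+-\mu_a\le4-c\,.
\]
Note that $\theta(e^{\ii\alpha})=\gamma_+-2(1-\cos\alpha)$, and define
$\alpha\in[\delta,\pi]$ by $\theta(e^{\ii\alpha})=\mu_a\wedge\theta(e^{\ii\delta})$.
Then $\alpha^2\ge c\kappa_a$. Also $\alpha\le\pi-\tau'$ for a constant $\tau'$
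determined by (R$_+$), and this is our choice in \eqref{angle}. Set
\[
t:=\delta^3/\alpha^2\le\alpha\,,\qquad\zeta:=(1+t)e^{\ii\alpha}\,.
\]
We have $\im\zeta\asymp|\zeta-1|\asymp\alpha$, and hence
$|d_i-\zeta|\ge c(|d_i-1|+\alpha)$. Moreover,
$\Psi(\zeta)\le CK^\e(Kt)^{-1/2}=CK^{-2\e}\alpha$, so \eqref{single} applies.

We have $|\theta(\zeta)-\theta(e^{\ii\alpha})|=t\,|1-e^{-2\ii\alpha}/(1+t)|\le Ct\alpha$.
The difference $\mu_a-\theta(e^{\ii\alpha})$ vanishes unless $\alpha=t=\delta$, and
in that case it is $O(\delta^2)$. Hence $|\mu_a-\theta(\zeta)|\le Ct\alpha$.
Finally, $\mu_a\ge\gamma_-+c\ge c\gamma_+$, so that $q\mu_a\ge c(1+q)^2\ge cM/K$.
Thus \eqref{single} gives
\[
\scalar{\w}{\bxi_a}^2\le\frac{CKt\alpha^2}{M}\,S(\zeta)
\le CK^{6\e}\sum_i\frac{\sigma_iw_i^2}{M\bigl((d_i-1)^2+\kappa_a\bigr)}\,.
\]

Now let $|\phi-1|\ge\tau$ and $\tau K\le a\le K-s_-$. By (R$_-$) and the left-edge
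version of \eqref{edge}, we have $c\kappa_a-C\delta^2\le\mu_a-\gamma_-\le4-c$.
Define $\alpha$ by $\theta(-e^{-\ii\alpha})=\mu_a\vee\theta(-e^{-\ii\delta})$, and
take $\zeta:=-(1+t)e^{-\ii\alpha}$. The same estimates hold with $-1$ in place of
$1$. Here $\mu_a\ge c\gamma_+$ because $\gamma_-\ge c$.
\end{proof}

\end{document}
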